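# A Short Proof for Single Source Shortest Paths for All Flows with Integer Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A directed graph has $n$ vertices and $m$ edges. Each edge has an integer cost between $0$ and $c$, where $c \ge 1$, and one of $t$ distinct positive real capacities. Takaoka gave an $O(\min\{t,cn\}m+cn^2)$ time bound for finding the cheapest paths from a source to all vertices for all amounts of unsplittable flow. We prove this bound with one bucket scan and two short lemmas. The scan is known from bi-objective search. We observe that its running time is additive in the range of one objective and multiplicative in the range of the other, and that cost and capacity can take either role. Edges of cost zero need no special treatment, and the proof yields the sharper bound $O(\min\{t,cn\}m+cn)$.

**Keywords and phrases** shortest paths for all flows, bottleneck path, bucket system, Pareto optimality

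## 1 Introduction

We study the problem of sending a flow along a single path in a network whose edges have costs and capacities. A cheap path may be too narrow for a large flow, so the best path depends on the amount to be sent. We want the answer for all amounts and all destinations at once.

Let $G=(V,E)$ be a directed graph with source $s$, where $E\subseteq V\times V$, $|V|=n$ and $|E|=m\ge1$. Edge $e$ has a cost $cost(e)\in\{0,\dots,c\}$, where $c$ is a positive integer, and a positive real capacity $cap(e)$. There are $t$ distinct capacities, so $1\le t\le m\le n^2$. Time is measured on a unit-cost random access machine, and capacities are only compared.

All paths in this paper start at $s$, and they may repeat vertices. The *df*-pair $(d,f)$ of a path consists of its total cost $d$ and its bottleneck $f$, the least capacity of its edges. The path $\varepsilon$ with no edges has the pair $(0,\infty)$. A path with pair $(d,f)$ *covers* a path with pair $(d',f')$ if they end at the same vertex, $d\le d'$ and $f\ge f'$. This relation is reflexive and transitive. The pair of a path $P$ to $v$ is *Pareto optimal* at $v$ if every path covering $P$ has the same pair as $P$. The single source shortest paths for all flows (SSSP-AF) problem asks for the Pareto optimal pairs at each vertex, in increasing order.

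▶ **Example 1.** Consider the following five edges.

| edge | $(s,a)$ | $(s,b)$ | $(a,b)$ | $(a,w)$ | $(b,w)$ |
|---|---|---|---|---|---|
| cost | 1 | 1 | 0 | 2 | 1 |
| capacity | 3 | 1 | 2 | 3 | 3 |

The paths $sbw$, $sabw$ and $saw$ have the pairs $(2,1)$, $(2,2)$ and $(3,3)$. The second path covers the first, and the solution at $w$ is $(2,2)(3,3)$.

Path problems with one additive and one bottleneck objective go back to Hansen [4] and Martins [6]. The result we reprove is Takaoka's bound of $O(\min\{t,cn\}m+cn^2)$ [9, Theorem 16]. His algorithm runs $t+1$ copies of Dijkstra's algorithm on one queue with delete and decrease-key operations. It keeps tables indexed by (vertex, flow) and by (vertex, cost). The proof uses two Dijkstra invariants and three further lemmas, which serve to charge every edge scan to a Pareto optimal pair.

We do not need the scanned pairs to be Pareto optimal. We keep paths in buckets according to one objective, and scan the edges out of a vertex whenever the *other* objective improves there. The number of scans per vertex is then bounded by the number of values of that other objective, however ties are resolved. So we put the objective with the larger range on the buckets, and the factor $\min\{t,cn\}$ follows.

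The ingredients are not new. Buckets are due to Dial [2]. Testing a path against a single number at its end vertex is used by Pulido et al. [7] and Hernández Ulloa et al. [5]. Ahmadi et al. [1] combine this test with buckets and no tie-breaking, for two additive objectives taken in either order. Our Algorithm 1 is essentially their loop without a goal vertex or heuristics. Charging edge scans to the changes of a monotone integer label is familiar from Even and Shiloach [3].

The closest earlier bounds are those of Shinn and Takaoka [8]. They give an algorithm whose time is $O(tm+cn)$ in the form stated in [9, Theorem 8]. They also remark that a different algorithm, which they analyze for unit costs, can be used for integer costs in $O(cmn)$ time. Granting that remark, choosing between the two algorithms would already give our sharper bound. That route needs two algorithms and two proofs. The remark is also not proved there, and zero costs would need a further argument, since the unit cost algorithm takes the parent of each vertex from an earlier distance level. Our contribution is one short, complete argument for all $t$ and $c$, zero costs included.

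Section 2 puts the two objectives in a common form. Section 3 gives the algorithm and the proof. Section 4 treats bottleneck paths for all costs, and Section 5 concludes.

## 2 Costs and capacities as keys

Let $cap_1>\dots>cap_t$ be the distinct capacities, and let $cap_0=\infty$. We write $rank(e)=j$ if $cap(e)=cap_j$, and $rank(P)=j$ if path $P$ has bottleneck $cap_j$. Thus a wider path has a smaller rank. Both the cost and the rank of $\varepsilon$ are $0$. If $Pe$ denotes $P$ followed by edge $e$, then

$$cost(Pe)=cost(P)+cost(e),\qquad rank(Pe)=\max\{rank(P),rank(e)\}.$$

▶ **Definition 2.** Let $k=\min\{t,cn\}$ and $K=\max\{t,cn\}$. The *keys* of a path $P$ are the non-negative integers

$$(x(P),y(P))=\begin{cases}(cost(P),\,rank(P)) & \text{if } t\le cn,\\ (rank(P),\,cost(P)) & \text{if } t>cn.\end{cases}$$

In both cases, $P$ covers $P'$ exactly when they end at the same vertex, $x(P)\le x(P')$ and $y(P)\le y(P')$. The formulas for $Pe$ give three properties.

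(1) $x(Pe)\ge x(P)$ and $y(Pe)\ge y(P)$.

(2) If $P$ covers $P'$, then $Pe$ covers $P'e$.

(3) If $P$ has at most $n$ edges, then $x(P)\le K$ and $y(P)\le k$.

## 3 A simple algorithm for SSSP-AF

A path $Pe$ is stored as a record holding its end vertex, its two keys and a pointer to the record of $P$. It is therefore created in $O(1)$ time.

**Algorithm 1**

Main data structures

- $Q[0..K]$: buckets, each an unordered list of paths.
- $L[v]$: the list of paths accepted at $v$, in order of acceptance.
- $best[v]$: the key $y$ of the path most recently accepted at $v$.

```
1.  Q[0] = {ε}; Q[i] = ∅ for i = 1, ..., K
2.  best[v] = ∞ and L[v] = ∅ for all v
3.  for i = 0 to K do
4.    while Q[i] is not empty do begin
5.      remove any path P from Q[i]; let v be its end vertex
6.      if y(P) < best[v] then begin
7.        best[v] = y(P); append P to L[v]                 // P is accepted
8.        for each edge e leaving v do put Pe in Q[x(Pe)]  // Pe is queued
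9.      end
10.   end
11. in each L[v], keep only the last path of each run with equal key x
```

The path $\varepsilon$ also counts as queued. By lines 6 and 7, $best[v]$ never increases and $y$ strictly decreases along $L[v]$.

▶ **Lemma 3.** *Algorithm 1 uses no bucket beyond $Q[K]$ and stops in $O(km+K)$ time.*

**Proof.** Every proper prefix of a queued path $P$ was accepted before $P$ was queued. If such a prefix $P'$ ends at the same vertex $v$ as $P$, then $best[v]\le y(P')\le y(P)$ at line 6 by (1), and $P$ is not accepted. Hence accepted paths repeat no vertex. Queued paths thus have at most $n$ edges, and (3) applies to them.

The keys $y$ along $L[v]$ are therefore distinct members of $\{0,\dots,k\}$. So line 8 uses each edge at most $k+1$ times, and at most $1+(k+1)m$ paths are queued. Each accounts for $O(1)$ time, including line 11. Initialization and the steps of $i$ take $O(K+n)=O(K)$ time. ◀

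▶ **Lemma 4.** *Just before line 11, $x$ is non-decreasing along each $L[v]$, and every path is covered by an accepted path.*

**Proof.** By (1), line 8 never puts a path in a bucket before the current one. Hence all queued paths are removed, in non-decreasing order of $x$. This gives the first claim. It also shows that every queued path $P$ is covered by an accepted path. Indeed, if $P$ fails the test at line 6, the path $A$ most recently accepted at $v$ has $x(A)\le x(P)$ and $y(A)=best[v]\le y(P)$.

For arbitrary paths we use induction on the number of edges. The path $\varepsilon$ is queued. If $P$ is covered by an accepted path $A$, then $Pe$ is covered by $Ae$ by (2). Line 8 queues $Ae$, so $Ae$ in turn is covered by an accepted path. ◀

▶ **Theorem 5.** *For integer costs in $\{0,\dots,c\}$ with $c\ge1$, and $t$ distinct positive real capacities, SSSP-AF can be solved in $O(\min\{t,cn\}m+cn)$ time, and hence in $O(\min\{t,cn\}m+cn^2)$ time.*

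**Proof.** A path discarded at line 11 is covered by the last path of its run. By Lemma 4, the final list $L[v]$ therefore covers every path to $v$. Along this list $x$ strictly increases and $y$ strictly decreases, so no member covers another.

It follows that the pairs of $L[v]$ are exactly the Pareto optimal pairs at $v$. A path with a Pareto optimal pair is covered by a member, which must have the same pair. Conversely, suppose that $P$ covers a member $A$. Some member covers $P$, and hence covers $A$, so it is $A$ itself. Thus $P$ and $A$ have the same pair. We output $(cost(P),cap_{rank(P)})$ for each $P$ in $L[v]$, reading the list backwards if $t>cn$.

The ranks are computed beforehand in $O(m\log(t+1))$ time, using a balanced search tree of the distinct capacities. This is $O(km)$, since $\log_2(t+1)\le t$ and $\log_2(t+1)\le\log_2(n^2+1)\le 2cn$. By Lemma 3 and $K\le m+cn$, the total time is $O(km+cn)$. ◀

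Each output pair comes with a simple path attaining it, which can be read off by following the pointers. If $v$ is unreachable, $L[v]$ is empty.

▶ **Corollary 6.** *Under the same assumptions, $O(cmn)$ time suffices for SSSP-AF. For costs in $\{0,1\}$, $O(mn)$ time suffices.*

▶ **Example 7.** In Example 1 we have $t=3$ and $cn=8$, so $x$ is the cost and $y$ is the rank. Suppose $sb$ is the first path removed from $Q[1]$. It is accepted with keys $(1,3)$, although its pair is not Pareto optimal. Next $sa$ is accepted, and the zero cost edge puts $sab$ in the same bucket with keys $(1,2)$. This path is accepted too, and line 11 later discards $sb$. The edge leaving $b$ is scanned twice at cost $1$, but each scan lowers $best[b]$, which is all that Lemma 3 needs.

**Note.** The term $cn^2$ in [9] comes from initializing its tables. That paper asks whether the time for initializing the (vertex, cost) table can be reduced. Theorem 5 shows that the table can be left out.

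## 4 Single source bottleneck paths for all costs

The lists also give the largest flow that can reach $v$ at cost at most $d$. It is the flow of the last output pair at $v$ with cost at most $d$, or $0$ if there is none. Likewise, the least cost for flow $f$ is the cost of the first output pair with flow at least $f$, or $\infty$ if there is none.

One pass over each list tabulates these answers for all $d\in\{0,\dots,cn\}$ and all $t$ capacities, in $O(cn^2+tn)$ total time. We have $tn\le cn^2$ if $t\le cn$, and $tn\le mn\le km$ otherwise. Thus the bound $O(\min\{t,cn\}m+cn^2)$ holds even when both full tables are required as output.

## 5 Concluding remarks

The two cases of $\min\{t,cn\}$ come from the same loop with its keys exchanged. With buckets indexed by cost it takes $O(tm+cn)$ time, and with buckets indexed by rank it takes $O(cnm+t)$ time. The bound remains pseudo-polynomial. Our argument does not settle the question in [9] of whether sub-quartic time is possible for dense graphs with real costs.

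## References

1. S. Ahmadi, G. Tack, D. Harabor, and P. Kilby. Bi-objective search with bi-directional A\*. *ESA 2021*. arXiv:2105.11888.
2. R. B. Dial. Algorithm 360: Shortest path forest with topological ordering. *CACM* 12, 632–633, 1969.
3. S. Even and Y. Shiloach. An on-line edge-deletion problem. *Journal of the ACM* 28, 1–4, 1981.
4. P. Hansen. Bicriterion path problems. In *Multiple Criteria Decision Making Theory and Application*, 109–127. Springer, 1980.
5. C. Hernández Ulloa, W. Yeoh, J. A. Baier, H. Zhang, L. Suazo, and S. Koenig. A simple and fast bi-objective search algorithm. *ICAPS 2020*.
6. E. Q. V. Martins. On a special class of bicriterion path problems. *European Journal of Operational Research* 17, 85–94, 1984.
7. F.-J. Pulido, L. Mandow, and J.-L. Pérez-de-la-Cruz. Dimensionality reduction in multiobjective shortest path search. *Computers & Operations Research* 64, 60–70, 2015.
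8. T.-W. Shinn and T. Takaoka. Combining the shortest paths and the bottleneck paths problems. *ACSC 2014*, 13–18. arXiv:1311.5081.
9. T. Takaoka. Single source shortest paths for all flows with integer costs. *ATMOS 2015*, OASIcs 48, 56–67.
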